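# APL: Anchored Preference Learning and the Minimax Regret of Restless Bandits with Preference Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit with preference feedback (Pref-RMAB), a decision maker activates $B$ of $N$ arms, each with $S$ states, and learns about rewards only by comparing active arms. Xiong et al. (2025) introduced this model and stated an $\tilde O(\sqrt T)$ regret bound. We show that the minimax regret is in fact $\tilde\Theta(T^{2/3})$. Our algorithm, anchored preference learning (APL), competes with the exact optimal policy. Its regret has leading term $\tilde O(\tau(B^2NS)^{1/3}T^{2/3})$, where $\tau$ is the mixing time of a single arm. For every fixed $B\ge2$, the exponents of $T$ and $N$ are optimal. The $\Omega(T^{2/3})$ bound already holds with five arms, known transitions and an optimal index policy, so no algorithm satisfies the earlier guarantee. The $\sqrt T$ rate returns if the benchmark keeps a reference arm active, or if comparisons with a reference are free. In that setting we sharpen the earlier dependence on the budget and on mixing.

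## 1 Introduction

A restless multi-armed bandit (RMAB) consists of $N$ controlled Markov chains that share a budget of $B$ activations per decision epoch (Whittle, 1988). Learning algorithms for RMAB usually observe scalar rewards. In the Pref-RMAB model of Xiong et al. (2025), the decision maker (DM) instead observes Bradley–Terry (BT) comparisons between active arms. Their main theorem states that their algorithm DOPL has regret

$$\tilde O\Big(\frac{B}{1-D}\sqrt{NST}\Big),\tag{1}$$

where $D$ is an ergodicity coefficient of the whole system. To our knowledge, this is the only earlier regret bound for the model.

However, two arms can be compared only if they are activated together, and that may be costly. The proof of (1) omits this cost. When bounding its $Term_1$, it replaces the number of comparisons with a reference arm by the number of visits to a state. This leaves the following question open.

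> *What regret can be achieved in Pref-RMAB, and when are comparisons enough for the $\sqrt T$ rate?*

*First*, we give an algorithm with $\tilde O(T^{2/3})$ regret against the exact optimal policy (Theorem 1). It needs neither indexability nor a global attractor. It also replaces $1/(1-D)$, which can be exponential in $N$, by a single-arm mixing time.

*Second*, we prove a matching lower bound (Theorem 2). We build teams of arms whose schedules fit together only within a team. Comparing two teams forces a later scheduling conflict, so each informative comparison has a price. This disproves (1), and it separates Pref-RMAB from RMAB with scalar rewards.

*Third*, we treat the setting that the proof of (1) implicitly assumes, in which a reference is always available (Theorem 3). There our leading term is $\tilde O(\tau\sqrt{\bar BNST})$, where $\tau\le\frac1{1-D}$ and $\bar B\le B+\ln\frac1{1-D}$. For constant $D$ this improves (1) by a factor $\sqrt B$ and is optimal up to logarithms.

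Our algorithms call an exact planner for a known RMAB, so the results concern statistical efficiency.

## 2 Preliminaries and Problem Formulation

**Notation.** Bold letters denote joint states, actions and kernels, and $\mathbf Pf(\mathbf s,\mathbf a)$ is the expectation of $f$ at the next state. An *item* is an arm-state pair $(n,s)$. For a function $q$ on items, $q(\mathbf s,\mathbf a):=\sum_na_nq_n(s_n)$. We write $\mathrm{sp}(f)=\max f-\min f$, and $C,c$ denote absolute constants. Given a failure probability $\epsilon\in(0,1)$, let $\delta=\epsilon/20$ and $\iota=\ln(4NST/\delta)$. The notation $\tilde O$ hides absolute constants and powers of $\iota$.

### 2.1 Restless Multi-Armed Bandits with Preference Feedback

Let $2\le B\le N-1$. At epoch $t$ the DM observes $\mathbf s_t\in\mathcal S^N$, where $|\mathcal S|=S$, and picks $\mathbf a_t\in\{0,1\}^N$ with exactly $B$ ones. It earns the hidden reward $r(\mathbf s_t,\mathbf a_t)$, where $r_n(s)\in[0,1]$. It may compare each pair of active arms once. Arm $m$ beats arm $n$ with probability $e^{r_m(s_m)}/(e^{r_m(s_m)}+e^{r_n(s_n)})$, independently of everything else. The arms then move independently according to kernels $P_n(\cdot|s_n,a_n)$.

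**Assumption 1.** For a known $\tau\ge1$ and all $n,a,s,s'$,
$$\mathrm{TV}\big(P_n(\cdot|s,a),P_n(\cdot|s',a)\big)\le\gamma:=1-1/\tau .$$

Define
$$D=\max_{\mathbf a,\mathbf s,\mathbf s'}\mathrm{TV}\big(\mathbf P(\cdot|\mathbf s,\mathbf a),\mathbf P(\cdot|\mathbf s',\mathbf a)\big),\qquad \bar B=\min\Big\{N,\;B+\ln\frac1{1-D}\Big\}.$$

**Remark 1.** Assumption 1 holds with $\tau=1/(1-D)$, by marginalization. Xiong et al. define their coefficient as a supremum over the unknown model, including the preferences, of the coefficient under the optimal policy. Always playing $\mathbf a$ is optimal when $r_n\equiv a_n$, so their coefficient is at least our $D$.

### 2.2 Online Setting and Learning Regret

Both $r$ and the kernels are unknown. Let $J^{opt}(T)$ be the largest expected $T$-epoch reward of any policy that knows the model. Let $J^\star(T)$ be the same maximum over policies that always activate a given reference arm $\star$. We study
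$$Reg(T)=J^{opt}(T)-\sum_{t\le T}r(\mathbf s_t,\mathbf a_t),\qquad Reg_\star(T)=J^{\star}(T)-\sum_{t\le T}r(\mathbf s_t,\mathbf a_t).$$

Xiong et al. also mention an index benchmark. Whittle's linear program (LP) maximizes $\sum_{n,s}\mu_n(s,1)r_n(s)$ over stationary occupancy measures of the individual arms, subject to $\sum_{n,s}\mu_n(s,1)\le B$. The *direct index policy* of a solution activates the $B$ arms with the largest indices $\mu_n(s,1)/\sum_a\mu_n(s,a)$.

## 3 Anchored Preference Learning for Pref-RMAB

APL has three components: a base learner for the transitions, a preference estimator, and an exploration routine. Their analysis uses the optimality equation
$$g+h(\mathbf s)=\max_{\mathbf a}\{\text{reward}(\mathbf s,\mathbf a)+\mathbf Ph(\mathbf s,\mathbf a)\}.\tag{2}$$
Proposition 1 and Section 3.1 also allow $B=1$.

**Proposition 1.** Suppose Assumption 1 holds and the reward is a sum of $N$ single-arm state-action rewards in $[0,R]$. Then (2) has a solution, and every solution has $\mathrm{sp}(h)\le NR\tau$. If the reward is $q(\mathbf s,\mathbf a)$ with $q_n(s)\in[0,1]$, then also:

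1. Changing one coordinate of $\mathbf s$ changes $h$ by at most $\tau$.
2. $\mathrm{sp}(h)\le H:=B\tau(2+\ln N)$.
3. For $\mathbf z$ drawn from any product law $\bigotimes_np_n$, we have $\mathbb E\sum_n\mathrm{Var}_{y\sim p_n}h(y,\mathbf z_{-n})\le\tau H$.

For such $q$, write $g(q)$ for the gain in (2), and set
$$\mathrm{gap}(\mathbf s,\mathbf a)=g(q)+h(\mathbf s)-q(\mathbf s,\mathbf a)-\mathbf Ph(\mathbf s,\mathbf a)\ge0.$$

### 3.1 Learning the Transition Functions

The base learner receives item rewards $\tilde q^t$ with values in $[0,1]$. It uses a bonus inversely proportional to the visit count, as proposed by Lee and Oh (2025). Let $Z_n(s,a)$ count visits, and set
$$m_0=16\tau^2S\iota,\qquad\lambda=\tau\sqrt{\bar BT/(NS)}+Hm_0+4\tau NS\iota .$$
Any upper bound on $\bar B$, such as $N$, may replace $\bar B$ here and in the guarantees.

**Algorithm 1 (base learner).** Start a new episode whenever a count reaches a power of two or $\tilde q^t$ changes. At the start of each episode:

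1. If $Z_n(s,a)\ge m_0$, let $\hat P_n(\cdot|s,a)$ be the empirical row. Otherwise copy such a row of the same arm and action, or use the uniform law if there is none.
2. Set $b_n(s,a)=\min\{H,\lambda/Z_n(s,a)\}$ and $b(\mathbf s,\mathbf a)=\sum_nb_n(s_n,a_n)$.
3. If $\hat P$ satisfies Assumption 1 with $2\tau$, solve (2) for kernels $\hat P$ and reward $\tilde q^t+b$, and act greedily during the episode. Otherwise act arbitrarily.

**Lemma 1.** Fix $q$ with values in $[0,1]$, and let $h$ solve (2) for it. There is a number $\eta=\tilde O(\tau^2\bar B/\lambda)$ such that, with probability at least $1-2\delta$, the following hold at all times.

(a) Every empirical row built from $m\ge1$ samples has KL divergence at most $2S\iota/m$ from the true row, and $\hat P$ satisfies Assumption 1 with $2\tau$.

(b) $|(\hat{\mathbf P}-\mathbf P)h(\mathbf s,\mathbf a)|\le b(\mathbf s,\mathbf a)+\eta$ for all $\mathbf s,\mathbf a$.

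**Lemma 2.** Fix $q$ with values in $[0,1]$. Run Algorithm 1 for $T'\le T$ epochs, with inputs $\tilde q^t$ that are determined by the past and change $\tilde O(NS)$ times. With probability at least $1-4\delta$, if $\tilde q^t\ge q$ for all $t$, then
$$T'g(q)-\sum_tq(\mathbf s_t,\mathbf a_t)\le5\sum_t(\tilde q^t-q)(\mathbf s_t,\mathbf a_t)+\tilde O\big(\tau\sqrt{\bar BNST}+\tau^4BN^2S^2\big).$$

### 3.2 Online Preference Learning

Following Xiong et al., we measure rewards relative to a reference and invert the BT link. A single reference state may be rare, so we measure relative to the reference arm's stationary mean.

Let $\rho_\star$ be the stationary law of $P_\star(\cdot|\cdot,1)$, and put $Q_n(s)=r_n(s)-\langle\rho_\star,r_\star\rangle\in[-1,1]$. The number of active arms is constant, so this shift does not affect regret.

Consider the first $m$ comparisons of item $(n,s)$ with arm $\star$. Suppose $\star$ was in state $y$ in $m_y$ of them, and the item won a fraction $\hat F_y$ of those. Let $\psi(x)$ be the logit of $x$ after $x$ is clipped to $[1/5,4/5]$. Define
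$$\hat Q^m_n(s)=\mathrm{clip}_{[-1,1]}\sum_{y:m_y>0}\frac{m_y}m\psi(\hat F_y),\qquad\hat Q_n^0(s)=0 .$$
Set $\ell=\lceil\tau\ln(NT)\rceil+1$, so that $\gamma^{\ell-1}\le1/(NT)$.

**Lemma 3.** Suppose $\star$ is always active, and decisions at epoch $t$ do not use its states or comparison outcomes from after epoch $t-\ell$. Suppose comparisons occur only at epochs $t\ge\ell$, in at most $L$ residue classes modulo $\ell$. There is an absolute constant $C_0$ such that, with probability at least $1-\delta$, for all $n\ne\star$, $s$ and $m$,
$$|\hat Q^m_n(s)-Q_n(s)|\le\omega_L(m):=\min\big\{2,\;C_0\big(\sqrt{L\iota/m}+S\iota/m\big)\big\}.$$

**Algorithm 2 (APL with a permanent reference).** Keep $\star$ active, and from epoch $\ell$ on compare it with every other active arm. Control the other $N-1$ arms by Algorithm 1, with budget $B-1$ and
$$\tilde q^t_n(s)=\min\{1,(1+\hat Q_n^m(s)+\omega_\ell(m))/2\}.$$
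Here $m$ is the number of comparisons of the item up to epoch $t-\ell$, rounded down to a power of two, or zero if there are none.

### 3.3 Exploration with a Temporary Reference

To compete with an unrestricted policy, the DM must eventually release the reference. Before that, it must measure every item that some policy could activate often.

**Explore$(\star)$** keeps $\star$ active for $M$ rounds of $\ell$ epochs. At the start of a round, let $\hat P$, $Z_n(s,a)$ and $C_n(s)$ be the empirical kernels, visit counts and comparison counts of this call. Unvisited rows are arbitrary. For $n\neq\star$, put
$$f_n(s)=\tfrac12\omega_1(C_n(s)),\qquad\beta(\mathbf s,\mathbf a)=\sum_{n\ne\star}\min\{1,2S\iota/Z_n(s_n,a_n)\},$$
and set $f_\star=0$. For the trajectory of the round, let
$$F=f(\mathbf s_\ell,\mathbf a_\ell),\qquad G=\sum_{j<\ell}\beta(\mathbf s_j,\mathbf a_j).$$
The other arms follow the $\ell$-step Markov policy with budget $B-1$ that maximizes the expectation of $F+4\ell BG$ under $\hat P$. At the last epoch of the round, $\star$ is compared with every other active arm.

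**Algorithm 3 (APL).** Let $M=\lceil(NS/B)^{1/3}T^{2/3}\rceil$.

1. Run Explore(1). This gives $\hat Q_n$ for $n\ne1$, and the empirical law $\hat\rho$ of arm 1's state at the $M$ comparison epochs.
2. Run Explore(2), and let $\hat Q'_1$ be its estimate for arm 1. Set $\hat Q_1=\mathrm{clip}_{[-1,1]}(\hat Q_1'-\langle\hat\rho,\hat Q_1'\rangle)$.
3. For the remaining epochs, run Algorithm 1 on all arms with fresh counts, with $N$ in place of $\bar B$, and with the fixed input $\hat q=(1+\hat Q)/2$.

**Lemma 4.** Suppose $2\ell M\le T$, and let $q=(1+Q)/2$ with arm 1 as reference. With probability at least $1-9\delta$,
$$g(|\hat q-q|)\le\tilde O(\alpha),\qquad\alpha:=\tau\sqrt{BNS/M}+\tau^5BN^2S^2/M .$$

## 4 Theoretical Guarantee

**Theorem 1.** Under Assumption 1, with probability at least $1-\epsilon$, Algorithm 3 satisfies
$$Reg(T)\le\tilde O\big(\tau(B^2NS)^{1/3}T^{2/3}+\tau^5BN^2S^2T^{1/3}\big).$$

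**Theorem 2.** The following hold for all sufficiently large $T$ and every algorithm, even one that knows the kernels.

(a) There is an instance with $N=S=5$, $B=\tau=2$, and ergodicity coefficient at most $31/32$ under every policy, on which $\mathbb E\,Reg(T)\ge cT^{2/3}$. Its LP has an optimal solution whose direct index policy attains the LP value, and the bound also holds against that policy.

(b) If $B\ge2$, $N\ge2B+2$ and $S,\tau\ge CB^5\ln^2N$, there is an instance on which
$$\mathbb E\,Reg(T)\ge\frac{c\,N^{1/3}T^{2/3}}{B^3\ln N}.$$

**Remark 2.** With failure probability $1/T$, (1) would give expected regret $\tilde O(\sqrt T)$ on the instances in (a). Thus (1) cannot hold in general, for DOPL or any other algorithm. For fixed $B$ and polylogarithmic $S,\tau$ as in (b), the minimax regret for large $T$ is $\tilde\Theta(N^{1/3}T^{2/3})$.

**Theorem 3.** (a) Under Assumption 1, with probability at least $1-\epsilon$, Algorithm 2 satisfies
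$$Reg_\star(T)\le\tilde O\big(\tau\sqrt{\bar BNST}+\tau^4BN^2S^2\big).$$

(b) Let $N\ge16B$ and $T\ge NS$. Every algorithm that makes at most $B-1$ comparisons per epoch has $\mathbb E\,Reg_\star(T)\ge c\sqrt{BNST}$ on some instance with $D=0$.

**Remark 3.** Suppose active arms can be compared for free with a fixed external item. Treating that item as an extra, always active arm gives the bound of Theorem 3(a) for $Reg(T)$ itself. Without such an item, the two benchmarks still differ by only $O(\tau)$ per epoch in the long run, whatever $N$ is. Indeed, by Proposition 1, swapping $\star$ into a greedy action creates a gap of at most $1+2\tau$.

**Proof Sketch.** The regret of Algorithm 3 consists of the exploration cost $\tilde O(\tau BM)$, the preference error $\tilde O(T\alpha)$, and the cost of learning the transitions. The choice of $M$ balances the first two (Appendix C). For Theorem 2, we encode scheduling penalties in the rewards and raise the rewards of one unknown team by order $T^{-1/3}$. Detecting the team takes order $T^{2/3}$ comparisons across teams (Appendix D). Theorem 3(a) combines Lemmas 2 and 3 (Appendix E).

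## 5 Conclusion

Restricting feedback to comparisons among active arms changes the minimax regret of restless bandits from order $\sqrt T$ to order $T^{2/3}$. A freely available reference restores the $\sqrt T$ rate.

### Limitations

Exact RMAB planning is intractable in general (Papadimitriou and Tsitsiklis, 1999), whereas DOPL only solves LPs. Our algorithms need a bound on $\tau$, and the leading terms dominate only when $T$ exceeds a polynomial in the other parameters. We do not claim that Theorem 1 is tight in $S$, $B$ or $\tau$. When the LP has several optimal solutions, the index benchmark depends on the choice. Theorem 2(a) concerns the solutions given in Appendix D.2.

## A Related Work

**Preference Feedback.** Saha and Gopalan (2019) study subsets of static arms under relative feedback. Saha et al. (2023) obtain $\sqrt T$ regret when two whole trajectories can be compared. Our lower bound uses a feature absent from both models: a shared budget makes some combinations of arms costly through their future states.

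**Restless Bandits.** With scalar rewards, $\sqrt T$ bounds include those of Ortner et al. (2012) and the Bayesian bounds of Akbarzadeh and Mahajan (2022). The latter sharpen their bound by assuming a Lipschitz relative value function, a property that Proposition 1 derives for the optimal policy. Wu et al. (2026) use single-arm mixing to bound sample complexity with a generative model and known rewards.

**Borrowed Techniques.** The $T^{2/3}$ price of costly information is familiar from partial monitoring and paid observations (Cesa-Bianchi et al., 2006; Seldin et al., 2014). We realize it inside Pref-RMAB using reward shaping (Ng et al., 1999). Coupling a real arm to a virtual one follows Hong et al. (2023). Lemma 1 uses a PAC-Bayesian change of measure (McAllester, 1999). The recursion in Lemma 4 follows Azar et al. (2017) and Ménard et al. (2021).

## B Proofs of the Results in Section 3

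We use the inequalities of Azuma, Bernstein, Efron–Stein and Pinsker (Boucheron et al., 2013), and the following standard facts.

- **Donsker–Varadhan:** $\mathbb E_Pf\le\mathrm{KL}(P\|\nu)+\ln\mathbb E_\nu e^f$.
- **Method of types** (Cover and Thomas, 2006): the empirical law $\hat p$ of $m$ samples from a law $p$ on $S$ points satisfies $\Pr(m\,\mathrm{KL}(\hat p\|p)>x)\le(m+1)^Se^{-x}$.
- **Freedman (1975):** a martingale with increments bounded by $A$ and total conditional variance at most $V$ has absolute value at most $C(\sqrt{V\iota}+A\iota)$, with probability at least $1-\delta$.
- **Multiplicative form:** adapted $X_i\in[0,A]$ satisfy $\sum_i\mathbb E_{i-1}X_i\le2\sum_iX_i+CA\iota$, with probability at least $1-\delta$.

Write $d^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$, so that $d^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$. We generate transitions from independent i.i.d. lists of next states, one list for each $(n,s,a)$.

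### B.1 Proof of Proposition 1

Let $(g,h)$ solve (2). Run the greedy policy from $\mathbf s$, and apply the same actions to a second copy started at $\mathbf s'$. Couple the two copies of each arm maximally, independently across arms. After $t$ steps, the copies of arm $n$ differ with probability at most $\gamma^t\mathbb 1\{s_n\ne s_n'\}$.

Iterating (2) gives an equality along the first copy and an inequality along the second. Hence $h(\mathbf s)-h(\mathbf s')$ is at most the expected total difference in rewards, which is at most $NR\tau$. The same argument bounds the span of the optimal discounted values uniformly in the discount factor. A subsequential vanishing-discount limit therefore solves (2).

For the reward $q$, arm $n$ contributes only when it is active and its copies differ. Therefore
$$h(\mathbf s)-h(\mathbf s')\le\sum_nw_n(\mathbf s)\mathbb 1\{s_n\ne s'_n\},\qquad w_n(\mathbf s):=\sum_{t\ge0}\min\{\Pr\nolimits_{\mathbf s}(a_{n,t}=1),\gamma^t\}.$$
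We have $w_n\le\tau$. Splitting the sum at $t=\lceil\tau\ln N\rceil$ gives $\sum_nw_n\le\sum_t\min\{B,N\gamma^t\}\le H$. This proves claims 1 and 2. Since $\mathrm{Var}X=\mathbb E(X-X')_+^2$ for an independent copy $X'$, the expression in claim 3 is at most $\mathbb E\sum_nw_n(\mathbf z)^2\le\tau H$. ∎

We record three consequences. First, sum the definition of the gap along any adapted trajectory. The martingale increments $h(\mathbf s_{t+1})-\mathbf Ph(\mathbf s_t,\mathbf a_t)$ are bounded by $H$, and have conditional variance at most $\tau H$ by Efron–Stein. So for fixed $T'\le T$, with probability at least $1-\delta$,
$$\Big|T'g(q)-\sum_{t\le T'}q(\mathbf s_t,\mathbf a_t)-\sum_{t\le T'}\mathrm{gap}(\mathbf s_t,\mathbf a_t)\Big|\le\tilde O(\tau\sqrt{BT}+\tau B).\tag{3}$$
Second, taking expectations in the same sum shows that no policy has expected reward above $Tg(q)+H$.

Third, let $\mu$ range over the stationary joint state-action laws. Averaging the gap under $\mu$ gives $g(q)\ge\mathbb E_\mu q$, with equality for a stationary law of the greedy policy. Thus
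$$g(q)=\max_\mu\mathbb E_\mu q(\mathbf s,\mathbf a).\tag{4}$$

### B.2 Proof of Lemma 1

**Part (a).** The method of types and a union bound over $2NST$ events give the KL bound with probability at least $1-\delta$. By Pinsker, a row with $m$ samples has TV error at most $\sqrt{S\iota/m}$. This is at most $1/(4\tau)$ when $m\ge m_0$. So any two rows of $\hat P_n(\cdot|\cdot,a)$ are within $1-1/(2\tau)$ in TV.

**Part (b), Step 1: a common reference law.** We construct $\nu$ with $\mathrm{KL}(\mathbf P(\cdot|\mathbf s,\mathbf a)\|\nu)\le C\bar B\iota$ for all $\mathbf s,\mathbf a$. If $\bar B=N$, the uniform law works.

Otherwise fix $\mathbf s^0$, and put
$$p_n=P_n(\cdot|s_n,a_n),\qquad p_n^0=P_n(\cdot|s^0_n,a_n),\qquad p'_n=(1-\tfrac1N)p_n^0+\tfrac1{NS}.$$
Hellinger affinity is multiplicative and at least $1-\mathrm{TV}$, so $\prod_n(1-d^2(p_n,p_n^0)/2)\ge1-D$. Also $d^2(p_n^0,p_n')\le2/N$. Hence
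$$\sum_nd^2(p_n,p_n')\le4\ln\frac1{1-D}+4 .$$

Next, $x\ln x-x+1\le(5+4\ln^+x)(\sqrt x-1)^2$. For $x\le4$ this follows from $\ln\sqrt x\le\sqrt x-1$, and for $x\ge4$ from $x\le4(\sqrt x-1)^2$. Since $p_n/p_n'\le NS$, we get
$$\mathrm{KL}(p_n\|p'_n)\le(5+4\ln(NS))\,d^2(p_n,p_n').$$
Let $\nu$ be the uniform mixture over $\mathbf a$ of the laws $\bigotimes_np_n'$. Mixing adds at most $B\ln N$ to the divergence, as required.

**Step 2: concentration.** For $\mathbf z\in\mathcal S^N$, let $\xi_n(\mathbf z)$ be the least $x\ge0$ such that
$$|\langle\hat p-p,h(\cdot,\mathbf z_{-n})\rangle|\le\sqrt{\frac{2(\iota+x)\mathrm{Var}_ph(\cdot,\mathbf z_{-n})}m}+\frac{\tau(\iota+x)}m$$
for every row $p$ of arm $n$ and every $m\le T$, where $\hat p$ uses the first $m$ samples. Bernstein's inequality gives $\Pr(\xi_n(\mathbf z)>x)\le e^{-x}/N$, so $\mathbb Ee^{\xi_n(\mathbf z)/2}\le1+1/N$.

For fixed $\mathbf z$, these variables are independent across arms. By Markov's inequality, $\mathbb E_{\mathbf z\sim\nu}e^{\sum_n\xi_n(\mathbf z)/2}\le e/\delta$ with probability at least $1-\delta$. Donsker–Varadhan then gives, simultaneously for all $\mathbf s,\mathbf a$,
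$$\mathbb E_{\mathbf z\sim\mathbf P(\cdot|\mathbf s,\mathbf a)}\sum_n\xi_n(\mathbf z)\le C\bar B\iota.\tag{5}$$

**Step 3: linearization.** Fix $\mathbf s,\mathbf a$, and let $m_n=Z_n(s_n,a_n)$. If some $m_n<m_0$, then $b\ge H\ge\mathrm{sp}(h)$ and the claim holds. Otherwise put
$$X_n(\mathbf z)=\langle\hat p_n-p_n,h(\cdot,\mathbf z_{-n})\rangle,\qquad\theta_n=\mathrm{TV}(\hat p_n,p_n),$$
so that $|X_n|\le\tau\theta_n$.

Telescope $\bigotimes\hat p_n-\bigotimes p_n$ one arm at a time. In the $n$th term, replacing $\hat p_j$ by $p_j$ for all $j<n$ costs at most $2\tau\theta_n\sum_{j<n}\theta_j$. Thus, with $\mathbf z\sim\mathbf P(\cdot|\mathbf s,\mathbf a)$,
$$\Big|(\hat{\mathbf P}-\mathbf P)h-\mathbb E_{\mathbf z}\sum_nX_n(\mathbf z)\Big|\le\tau\Big(\sum_n\theta_n\Big)^2\le\sum_n\frac{\tau NS\iota}{m_n}\le\sum_n\frac\lambda{2m_n}.$$

Write $\sigma_n^2=\mathrm{Var}_{p_n}h(\cdot,\mathbf z_{-n})\le\tau^2$. Then
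$$|X_n|\le\frac\lambda{2m_n}+\frac{2\iota\sigma_n^2+4\tau^2\xi_n}\lambda .$$
If $m_n<\lambda/(2\tau)$, this follows from $|X_n|\le\tau$. Otherwise use the definition of $\xi_n$, together with
$$\sqrt{\frac{2\sigma^2y}{m}}\le\frac\lambda{4m}+\frac{2\sigma^2y}\lambda,\qquad\tau\iota\le\frac\lambda4,\qquad\frac\tau{m_n}\le\frac{2\tau^2}\lambda .$$
Now sum over $n$ and apply (5) and claim 3 of Proposition 1. The total error is at most $\sum_n\lambda/m_n+\eta$. Capping each term at $H$ preserves the bound, because $\mathrm{sp}(h)\le H$. ∎

### B.3 Proof of Lemma 2

Let $(\tilde g,\tilde h)$ be the solution computed in an episode, and put $u=\tilde h-h$, shifted so that $\min u=0$. Set $u=0$ in episodes with arbitrary play. Proposition 1 gives
$$u\le U:=2\tau N(1+H)+H=\tilde O(\tau^2BN).$$

Work on the event of Lemma 1, and assume $\tilde q^t\ge q$. Subtracting the two optimality equations gives
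$$\tilde g-g+u(\mathbf s)=\max_{\mathbf a}\{-\mathrm{gap}+\zeta+\hat{\mathbf P}u\},\qquad\zeta:=\tilde q^t-q+b+(\hat{\mathbf P}-\mathbf P)h .$$
Here $-\eta\le\zeta\le\tilde q^t-q+2b+\eta$. Evaluating at a minimizer of $u$ and a zero-gap action shows that $\tilde g-g\ge-\eta$. At the action played, therefore,
$$u(\mathbf s_t)\le E_t-\mathrm{gap}_t+\hat{\mathbf P}u(\mathbf s_t,\mathbf a_t),\qquad E_t:=(\tilde q^t-q+2b)(\mathbf s_t,\mathbf a_t)+2\eta\ge0 .$$

Let $w=e^{u/U}\in[1,e]$, and let $k_t=\min\{1,\mathrm{KL}(\hat{\mathbf P}\|\mathbf P)\}$ at $(\mathbf s_t,\mathbf a_t)$. Then $\hat{\mathbf P}u/U\le\ln\mathbf Pw+k_t$, by Donsker–Varadhan if $k_t<1$ and trivially otherwise. Hence
$$\mathbf Pw\ge w(\mathbf s_t)e^{-x_t}\ge w(\mathbf s_t)(1-x_t),\qquad x_t:=(E_t-\mathrm{gap}_t)/U+k_t .$$
Put $W=6-w\in[3,5]$. Since $w/W\in[1/5,1]$,
$$\ln\frac{W(\mathbf s_t)}{\mathbf PW}\ge\frac{\mathbf Pw-w(\mathbf s_t)}{W(\mathbf s_t)}\ge\frac{\mathrm{gap}_t}{5U}-\frac{E_t}U-k_t .$$

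The product $\prod_tW(\mathbf s_{t+1})/\mathbf PW(\mathbf s_t,\mathbf a_t)$, with the $W$ in force at epoch $t$, has mean one. It is thus at most $1/\delta$ with probability at least $1-\delta$. The terms $\ln W(\mathbf s_t)-\ln W(\mathbf s_{t+1})$ sum to at most one in each of the $\tilde O(NS)$ episodes. Consequently,
$$\sum_t\mathrm{gap}_t\le5\sum_t(E_t+Uk_t)+\tilde O(UNS).$$

Lemma 1(a) gives $k_t\le\sum_n\min\{1,m_0/Z_n\}$. Each count used in an episode is at least half the current count. Harmonic sums over the $2NS$ rows therefore give
$$\sum_tb(\mathbf s_t,\mathbf a_t)=\tilde O(NS\lambda),\qquad\sum_tk_t=\tilde O(NSm_0).$$
Finally, $T\eta=\tilde O(\tau\sqrt{\bar BNST})$. Substitute $\lambda,m_0,U$ and apply (3). ∎

### B.4 Proof of Lemma 3

Fix an item $(n,s)$, and let $Y_t$ be the state of $\star$. The winning probability $F_y$ against state $y$ lies in $[\frac1{1+e},\frac e{1+e}]$, and $\psi(F_y)=r_n(s)-r_\star(y)$. The function $\psi$ is bounded, and smooth near this interval. So for all $x\in[0,1]$,
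$$|\psi(x)-\psi(F_y)-\psi'(F_y)(x-F_y)|\le C(x-F_y)^2 .$$

Apply this at $x=\hat F_y$ and average with weights $m_y/m$. The linear terms form an average of $m$ bounded martingale differences, so they contribute at most $C\sqrt{\iota/m}$. Azuma also gives $(\hat F_y-F_y)^2\le C\iota/m_y$, so the quadratic terms contribute at most $CS\iota/m$.

It remains to compare $\frac1m\sum_ym_yr_\star(y)$ with $\langle\rho_\star,r_\star\rangle$. Let $\mathcal G_v$ be generated by the initial state, all transition lists of the other arms, and the reference states and comparison outcomes up to epoch $v$. Whether the item is compared at epoch $t$ is $\mathcal G_{t-\ell}$-measurable. Given $\mathcal G_{t-\ell}$, the law of $Y_t$ is within $\gamma^{\ell-1}\le1/T$ of $\rho_\star$.

Within one residue class, the selected terms $r_\star(Y_t)-\mathbb E[r_\star(Y_t)|\mathcal G_{t-\ell}]$ are therefore martingale differences. The first $m'$ of them sum to at most $C\sqrt{m'\iota}$ in absolute value. By Cauchy–Schwarz over the $L$ classes, the remaining error is at most $C\sqrt{L\iota/m}+1/T$.

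For large enough $C$, a union bound covers all items, states, classes and sample sizes. The final clipping can only reduce the error. ∎

### B.5 Proof of Lemma 4

Consider one call to Explore$(\star)$. Lemma 3 applies with $L=1$. On the KL event of Lemma 1(a), the joint kernels of the other arms satisfy $d^2(\hat{\mathbf P},\mathbf P)\le2\beta$.

**Step 1: each round collects nearly as much as any policy could.** For $0\le v\le V$, the triangle inequality in $\ell_2$ gives $|\sqrt{\mathbf Pv}-\sqrt{\hat{\mathbf P}v}|\le\sqrt{2V\beta}$. Hence
$$\mathbf Pv\le(1+1/\ell)\hat{\mathbf P}v+4\ell V\beta,$$
and the same holds with the kernels exchanged.

Let $\Phi$ be a sum of nonnegative stage rewards whose maxima add up to at most $V$. For every Markov policy, backward induction yields
$$\mathbb E\Phi\le e\,\hat{\mathbb E}[\Phi+4\ell VG],\qquad\hat{\mathbb E}\Phi\le e\,\mathbb E[\Phi+4\ell VG].$$
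Let $\pi$ be the policy chosen in the round. Use the first inequality with $V=B$, then the optimality of $\pi$, and then the second inequality with $V=5\ell^2BN$. This gives
$$\max_{\pi'}\mathbb E^{\pi'}F\le e\,\hat{\mathbb E}^\pi[F+4\ell BG]\le e^2\,\mathbb E^\pi[F+24\ell^3BNG].$$

There are at most $BM$ comparisons, so by Cauchy–Schwarz the realized values of $F$ sum to $\tilde O(\sqrt{BNSM}+NS^2)$. Visit counts lag by at most $\ell$, so the realized values of $G$ sum to $\tilde O(NS(\ell+S))$. The multiplicative martingale bound, with $A=25\ell^4BN^2$, now gives
$$\sum_{\text{rounds}}\max_{\pi'}\mathbb E^{\pi'}F\le\tilde O\big(\sqrt{BNSM}+\tau^4BN^2S^2\big).\tag{6}$$

**Step 2: budget $B-1$ covers budget $B$.** Let $\mu$ be a stationary law of the full system. Simulate $\ell$ steps of a virtual stationary trajectory with law $\mu$, and draw an independent uniform ranking of the arms. The real non-reference arms copy the virtual actions. If $\star$ is virtually passive, drop the lowest-ranked active arm, so that exactly $B-1$ remain. Couple the real and virtual copies of an arm maximally whenever their actions agree.

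Fix $n\ne\star$ and condition on the virtual trajectory. At each step where $n$ is active, choose one other active arm, which exists because $B\ge2$. With probability at least $1/(\ell+1)$, arm $n$ outranks all chosen arms and is never dropped. Unconditionally, the probability that it is never dropped but its copies differ at step $\ell$ is at most $\gamma^{\ell-1}$.

The real process has the true kernels and adapted actions, so its value is at most that of the best Markov policy. Summing over $n$,
$$\max_{\pi'}\mathbb E^{\pi'}F\ge\frac{\mathbb E_\mu f}{\ell+1}-\frac1T .$$
The function $f$ is nonincreasing over rounds. By (6), its final value satisfies $\mathbb E_\mu f\le\tilde O(\alpha)$ for every $\mu$. Lemma 3 then gives
$$\max_\mu\mathbb E_\mu\sum_{n\ne\star}a_n|\hat Q_n-Q_n|(s_n)\le\tilde O(\alpha).\tag{7}$$

**Step 3: the first arm.** Let $Q_1'=r_1-\langle\rho_2,r_2\rangle$, so that $Q_1=Q_1'-\langle\rho_1,Q_1'\rangle$. Then
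$$|\hat Q_1-Q_1|\le|\hat Q'_1-Q'_1|+\langle\rho_1,|\hat Q'_1-Q'_1|\rangle+\|\hat\rho-\rho_1\|_1 .$$
Inequality (7) for $\star=2$ controls the first term under every $\mu$. It also controls the second, by taking a constant policy that activates arm 1. The martingale argument of B.4, with a union bound over $2^S$ sign vectors, bounds the third by $C\sqrt{S\iota/M}$. Combine these bounds with (7) for $\star=1$ and with (4). ∎

## C Proof of Theorem 1

If $2\ell M\ge T$, then $Reg(T)\le BT\le2\ell MB$, which suffices. Otherwise let $T'=T-2\ell M$ and $v=|\hat q-q|$. The reward $r$ is $2q$ plus a constant, and $g(q)\le g(\hat q)+g(v)$ by (4). With sums over the last $T'$ epochs,
$$Reg(T)\le H+2\ell MB+2\underbrace{\Big[T'g(v)+\sum_tv(\mathbf s_t,\mathbf a_t)\Big]}_{Term_1}+2\underbrace{\Big[T'g(\hat q)-\sum_t\hat q(\mathbf s_t,\mathbf a_t)\Big]}_{Term_2}.$$
Condition on the exploration, which fixes $\hat q$ and $v$.

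**Bounding $Term_1$.** By (3) for the reward $v$ and by Lemma 4, $Term_1\le\tilde O(T\alpha+\tau\sqrt{BT}+\tau B)$.

**Bounding $Term_2$.** Lemma 2, with input and target both equal to $\hat q$, gives $Term_2\le\tilde O(\tau N\sqrt{ST}+\tau^4BN^2S^2)$.

Both $\ell MB$ and $T\tau\sqrt{BNS/M}$ are $\tilde O(\tau(B^2NS)^{1/3}T^{2/3})$, and $T/M\le T^{1/3}$. The term $\tau N\sqrt{ST}$ is at most the geometric mean of the two terms in the theorem. The total failure probability is at most $14\delta\le\epsilon$. ∎

## D Proof of Theorem 2

### D.1 From Incompatible Teams to Regret

In a *penalty system*, each arm has a rest state $0$, a successor map, and penalties $\chi_n(s,a)\in\{0,1\}$. A passive arm at rest stays there without penalty. At each transition, each arm independently *resets* to $0$ with probability $1/\tau$, and otherwise follows its successor map. All arms start at rest. Every arm is unichain, and Assumption 1 holds. We pad state spaces with unreachable copies of the rest state when needed.

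Fix $K\ge2$ disjoint teams of arms. An epoch is *mixed* if its active arms do not all belong to one team. Let $\mathrm{Mix}$ count the mixed epochs, and let $\mathrm{Pen}$ be the total penalty. A *team policy* uses only one team and is never penalized.

**Lemma 5.** Suppose every team has a team policy, and every policy satisfies $\mathbb E\,\mathrm{Mix}\le\Gamma(1+\mathbb E\,\mathrm{Pen})$. For all large $T$ and every algorithm, there are rewards in $[0,1]$ under which the expected regret against a team policy is at least
$$R:=\frac1{10}\Big(\frac K{\Gamma\tau}\Big)^{1/3}T^{2/3}.$$

*Proof.* Let $\kappa=1/(8\tau)$. Let $\phi_n(s)\in[0,1/8]$ be $\kappa$ times the expected total penalty of staying passive forever from $s$. Define
$$r^0_n(s)=\tfrac12-\kappa\chi_n(s,1)+\phi_n(s)-P_n\phi_n(s,1)\in[\tfrac14,\tfrac58].$$
For both actions $a$,
$$a\,r_n^0(s)=\tfrac a2-\kappa\chi_n(s,a)+\phi_n(s)-P_n\phi_n(s,a).\tag{8}$$

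Instance $0$ has rewards $r^0$. Instance $j\ge1$ adds $\Delta=\sqrt{K/(10B^2\Gamma\tau R)}$ to all rewards of team $j$. Take $T$ large enough that $\Delta\le1/4$ and $R\ge N$.

Let $A_j$ count the activations of team $j$. Let $R_j$ be the expected regret in instance $j$ against team $j$'s policy, using team 1 when $j=0$. Telescoping (8) gives
$$R_0\ge\kappa\,\mathbb E_0\mathrm{Pen}-N/8,\qquad R_j\ge\Delta(BT-\mathbb E_jA_j)-N/8 .$$

Suppose $R_0\le R$. Then $\mathbb E_0\mathrm{Pen}\le9\tau R$, so $\mathbb E_0\mathrm{Mix}\le10\Gamma\tau R$.

A comparison has different laws in instances $0$ and $j$ only if exactly one of its arms belongs to team $j$. This requires a mixed epoch, and it holds for at most two values of $j$. Bernoulli laws whose logits differ by $\Delta$ have divergence at most $\Delta^2/8$. There are at most $B^2/2$ comparisons per epoch, so the chain rule gives
$$\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{B^2\Delta^2}8\,\mathbb E_0\mathrm{Mix}\le\frac K8 .$$
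By Pinsker, $\frac1K\sum_j\mathbb E_jA_j\le BT(\frac1K+\frac14)\le\frac34BT$. Hence some $j$ has
$$R_j\ge\Delta BT/4-N/8=\tfrac52R-N/8\ge R.\qquad∎$$

### D.2 Five Arms and an Optimal Index Policy

Take $B=\tau=2$. Team 1 has three *rotating* arms, with the successor map below. A cross marks a penalized action, whose successor is $0$.

| state | $0$ | $u$ | $v_1$ | $v_2$ | $v_3$ |
|---|---|---|---|---|---|
| passive | $0$ | $v_1$ | × | × | $v_1$ |
| active | $u$ | $v_3$ | $v_2$ | $v_3$ | × |

Team 2 has two *sticky* arms with states $0$ and $u$. Activation leads to $u$. Passivity at $u$ is penalized and leads to $0$.

Every joint transition puts mass at least $1/32$ on the all-rest state. So the ergodicity coefficient is at most $31/32$ under every policy.

**Mixing is penalized.** Suppose a rotating arm $i$ and a sticky arm $x$ are active at epoch $t$. Assume that no reset or penalty occurs through epoch $t+4$. Then $x$ stays active. By the table, $i$ first becomes passive at some $t'\in\{t+1,t+2\}$, and it is then active at $t'+1$ and $t'+2$.

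Some third arm is therefore active at $t'$ and passive at the next two epochs. Both arm types are penalized for this pattern, a contradiction. The four transitions involved contain no reset with probability $2^{-20}$. Thus the condition of Lemma 5 holds with $\Gamma=5\cdot2^{20}$.

**The LP solutions.** The potential terms of (8) cancel under stationary occupancy measures. So a penalty-free LP solution that spends the whole budget on team $j$ is optimal in instances $j$ and $0$. Any team-$j$ policy attains this value in the long run.

For team 2, keep both sticky arms active and all rotating arms at rest. The direct index policy of this solution does the same, so it is a team policy.

For team 1, keep the sticky arms at rest. Activate a rotating arm in states $(0,u,v_1,v_2,v_3)$ with probabilities
$$(4/5,\ 1/4,\ 1,\ 1,\ 0).\tag{9}$$
Its stationary law is $(10,4,2,1,1)/18$, so its activation rate is $2/3$. The three arms spend exactly the budget without penalty. This solution is optimal, its indices are (9), and resting sticky arms have index zero.

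**This index policy is a team policy.** Call a bijection from the rotating arms to the phases $\{1,2,3\}$ *valid* if state $v_k$ has phase $k$ and state $u$ has phase 2 or 3. Resting arms may have any phase. We show by induction that a valid bijection always exists and that the sticky arms remain at rest. Both hold initially.

At most one arm is in $v_3$. So the policy activates two rotating arms and leaves passive a rotating arm $i$ of least index. Let $k$ be the arm in phase 3, whose state is $v_3$, $u$ or $0$, and suppose $i\ne k$. By (9) and validity, either $i$ is in $u$ and $k$ is in $\{u,0\}$, or both are at rest. In either case, swapping their phases preserves validity.

We may thus assume that the passive arm has phase 3, so no action is penalized. By the table, advancing all phases cyclically gives a valid bijection for the successor states. Resets preserve validity. Lemma 5 now proves Theorem 2(a). ∎

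### D.3 Many Teams and Any Budget

Let
$$K=\lfloor N/(B+1)\rfloor,\qquad p=5(B+1)^2\lceil\ln N\rceil,\qquad\tau=18p^2B .$$
Form $K$ teams of $B+1$ arms. Leftover arms stay at rest and are penalized whenever they are activated.

For each team, independently partition $\mathbb Z_p$ uniformly into $B+1$ equal blocks, one per arm. Take two arms from different teams and a relative shift. Their blocks are disjoint with probability at most
$$\Big(1-\frac1{B+1}\Big)^{p/(B+1)}\le N^{-5}.$$
There are at most $N^2p/2<N^5$ such choices. We may therefore fix partitions in which all translates of blocks from different teams intersect.

Let $x_n$ be the $p$-periodic binary sequence that is zero exactly on arm $n$'s block. A *factor* is a contiguous subword of $x_n$. The states of arm $n$ are the empty word, which is the rest state, and the factors of length at most $p$. There are at most $p^2+1$ states.

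Apart from passivity at rest, action $a$ in state $w$ works as follows. If $wa$ is a factor, the successor is $wa$ truncated to its last $p$ symbols. Otherwise the action is penalized and the successor is the rest state. Letting the arms of one team follow their sequences $x_n$ is a team policy, whatever resets occur.

**Mixing is penalized.** Let epoch $t$ be mixed, and consider the window of three periods starting at $t$. Assume that no penalty occurs in it, and that no arm resets in it after its first activation there.

A word whose subwords of length at most $p+1$ are all factors is $p$-periodic, and hence is itself a factor. So from its first activation in the window, each arm follows a shift of $x_n$.

Each arm is active at most $pB/(B+1)$ times in the first period, so at least $B+1$ arms are used in that period. An arm used in the first two periods is active exactly $pB/(B+1)$ times in the third, so there are at most $B+1$ such arms.

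The second period therefore uses exactly the $B+1$ arms of the first, with one of them passive at each epoch. Their shifted blocks are pairwise disjoint, so they belong to one team. This contradicts that $t$ is mixed.

At most $3pB$ arms are activated in the window, so the excluded resets have probability at most $3p\cdot3pB/\tau=1/2$. Every mixed epoch outside the last $3p$ thus leads to a penalty within $3p$ epochs with probability at least $1/2$.

Lemma 5 applies with $\Gamma=6p$. Since $K/(\Gamma\tau)\ge N/(324B^2p^3)$, it gives Theorem 2(b). The same instances are admissible for all larger $S$ and $\tau$. ∎

## E Proof of Theorem 3

**Upper bound.** Lemma 3 applies with $L=\ell$. With $q=(1+Q)/2$, it gives $0\le\tilde q^t-q\le\omega_\ell(m)$. At the $j$th activation of an item, at least $j-2\ell$ of its comparisons are old enough to be used. So $m\ge j/4$ once $j\ge4\ell$.

There are at most $BT$ activations and $NS$ items. By Cauchy–Schwarz, on the non-reference arms,
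$$\sum_t(\tilde q^t-q)(\mathbf s_t,\mathbf a_t)\le\tilde O\big(\sqrt{\tau BNST}+\tau NS+NS^2\big).$$

Apply Lemma 2 to these $N-1$ arms, whose coefficient $D$ is no larger than that of the full system. No policy's expected reward on them exceeds $Tg(q)+H$, and their regret in $r$ is twice their regret in $q$.

The reference arm has the same law under Algorithm 2 and under the benchmark. The Doob martingale of its total reward has increments at most $\tau$, so it adds at most $C\tau\sqrt{T\iota}$ with probability at least $1-\delta$. This proves (a).

**Lower bound.** Let all states be i.i.d. uniform, so that $D=0$. Put
$$b=B-1,\qquad N'=N-1,\qquad\theta=\frac b{4N'}\le\frac1{64},\qquad\Delta=\frac12\sqrt{\frac{N'S}{bT}}\le\frac12 .$$
Each non-reference item is independently *good* with probability $\theta$. Good items have reward $1/2+\Delta$, and all other items have reward $1/2$.

The number $X$ of good items present at an epoch is $\mathrm{Bin}(N',\theta)$. Since $\min\{b,X\}\ge X-X(X-1)/b$, the benchmark activates at least $3b/16$ good items per epoch on average.

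Let $\mathbb P_i^+$ and $\mathbb P_i^-$ be the laws of the interaction given that item $i$ is good or not good. Note that $\mathbb E_i^-\le2\,\mathbb E$ on nonnegative variables. Condition on the other labels and apply the chain rule. Each of the at most $bT$ comparisons involves two items, so
$$\sum_i\mathrm{KL}(\mathbb P_i^-\|\mathbb P_i^+)\le\frac{\Delta^2}8\cdot4bT .$$
By Pinsker, the distances $\mathrm{TV}_i$ between these two laws average at most $1/4$ over the $N'S$ items.

Item $i$ is present with probability $1/S$, independently of the past. Hence, at every epoch,
$$\mathbb P_i^+(i\text{ active})\le\mathbb P_i^-(i\text{ active})+\mathrm{TV}_i/S .$$
The algorithm therefore activates at most $\theta(2B+N'/4)\le b/8$ good items per epoch on average. Its average regret is at least $\Delta bT/16=\sqrt{bN'ST}/32$, which proves (b). ∎
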